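# A queueing policy for restless bandits with restarts and the sharp gap of Whittle's relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ non-identical restless bandits that restart when selected, of which $m$ can be selected at a time. The state spaces are arbitrary and the states may be partially observed. For the average cost, we turn any solution of Whittle's relaxation into a feasible policy at an extra cost of at most $\sqrt{2/\pi}\,\|w\|_2$, where $w^i$ bounds the cost of postponing a restart of arm $i$ by one slot. The bound holds for all $n$ and $m$, with no mixing, monotonicity or global attractor assumption, and the constant is the best possible. For the discounted cost with per-step costs in $[0,1]$, we obtain a gap of at most $9n^{3/4}$, uniformly in the discount factor. This yields an additive approximation scheme for the two partially observable models of Akbarzadeh and Mahajan. In contrast, the Whittle index policy can lose almost $n-m$.

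## 1. Introduction

In machine maintenance, sensor scheduling and the delivery of health interventions, a small crew looks after many processes, and a visit returns a process to a fresh condition. Such problems are restless bandits [1] with a *restart property* [2, 3, 4].

General restless bandits are PSPACE-hard [5], so the usual approach is to relax the budget constraint and rank the arms by their Whittle indices. Akbarzadeh and Mahajan [3] showed that restart arms are indexable under two partial observation models, called A and B, and gave methods to compute the index. Threshold results on Borel spaces appear in [6]. These results concern a single arm. For the coupled system, the evidence in [3] is numerical, with up to $60$ non-identical machines and one or five service-persons. It leaves open how well such a system can provably be controlled, and how much is lost by relaxing the budget.

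The available guarantees are of two kinds. The first kind is asymptotic, with $m$ proportional to $n$. The Whittle index policy is asymptotically optimal under a global attractor condition [7, 8, 9]. Hong et al. [10] avoid this condition by following simulated arms, and obtain a total gap of $O(\sqrt n)$ with a constant that depends on synchronization times. Zhang, Hong and Wang [11] obtain $O(\sqrt n)$ for fully heterogeneous finite-state arms with uniformly bounded mixing times. These results cover much more general dynamics than ours. However, when the crew is small, an average arm is visited at most once in $n/m$ slots, and these time constants can grow with $n$. Finite-horizon and discounted bounds such as [12, 13] deteriorate with the horizon.

The second kind holds for every $n$ but needs special arms. Guha, Munagala and Shi [14] give $2$-approximations for monotone bandits and for machine replenishment, and Munagala and Shi [15] give a factor of $1.51$ for a single-repairman model. Kleinberg and Immorlica [16] give an approximation scheme for arms whose reward is a concave function of the time since the last visit.

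We show that the restart property alone gives a guarantee free of time constants. Our contributions are as follows.

- For the average cost, we construct a policy within $\sqrt{2/\pi}\,\|w\|_2$ of any solution of Whittle's relaxation, for all restart arms with bounded costs and every budget (Theorem 1). When $w^i\le1$, the loss per arm is below $0.8/\sqrt n$, even with one service-person.
- We show that $\sqrt{2/\pi}$ cannot be lowered, for any fixed $m$ and by any policy (Theorem 2).
- For the discounted problem of [3], we prove a bound that is uniform in the discount factor, and deduce an approximation scheme (Theorem 3 and Corollary 1).
- We show that the Whittle index policy has no such guarantee, even for identical monotone arms in model B (Proposition 2).

The main idea is that a restart can be postponed without changing its outcome. Arms that want a restart can therefore wait in a queue. We time their restarts using a simulated processor-sharing queue, whose throughputs depend on the lifetimes only through their means. This *insensitivity* is classical [17, 18, 19] and has been used as a design principle in data networks [20]. Tracking a simulated processor-sharing system with a discrete scheduler is an idea from fair queueing [21]. To our knowledge, their use to round Whittle's relaxation, and the sharp inequality in Lemma 4, are new.

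Section 2 gives the model, and Section 3 discusses the relaxation and the index policy. Sections 4 and 5 state the results for the average and discounted costs. Section 6 contains the proofs, and Section 7 concludes.

### 1.1 Notations and Definitions

An arm is indicated by a superscript, which we omit when only one arm is under discussion. We write $x^+=\max\{x,0\}$ and $\|\cdot\|_2$ for the Euclidean norm. $\mathrm{Bin}(k,p)$ is a binomial random variable.

## 2. Model and Problem Formulation

### 2.1 Arms with restart

An arm is a tuple $(\mathcal X,P,Q,c)$. Here $\mathcal X$ is a standard Borel space, $P$ is a Markov kernel, $Q$ is a probability measure, and $c:\mathcal X\times\{0,1\}\to[0,\infty)$ is bounded and measurable. In slot $t$ the operator sees $X_t$, chooses $A_t\in\{0,1\}$ and pays $c(X_t,A_t)$. Then

$$X_{t+1}\sim P(X_t,\cdot)\ \text{ if }A_t=0,\qquad X_{t+1}\sim Q\ \text{ if }A_t=1 .$$

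Action $1$ is called a *restart*. The *delay cost* $w$ of the arm is defined by

$$\kappa(x)=c(x,0)+\int c(y,1)P(x,dy)-c(x,1),\qquad w=\Big(\sup_x\kappa(x)\Big)^+ .$$

Thus $\kappa(x)$ is the expected extra cost of restarting one slot later. If the restart cost does not depend on the state, then $w=\sup_x c(x,0)$, however expensive a restart is.

### 2.2 Partial observations

Partially observed arms fit this description through their information states. In model A of [3], nothing is observed, and the information state is the age of the machine. In model B, the hidden state is observed just after a restart, and the information state is that observation together with the age.

More generally, each observation may be any noisy function of the current hidden state and the previous action. The belief is then the state of an arm with restart, because its law after a restart does not depend on the past. The value of $\kappa$ at a belief is the average of its values at the hidden states. Hence $w$ is at most the delay cost of the hidden arm.

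### 2.3 The multi-armed problems

There are $n$ arms $(\mathcal X^i,P^i,Q^i,c^i)$ with independent initial states and conditionally independent transitions. Fix $1\le m<n$. Policies may be randomized and history-dependent. A policy is *feasible* if $\sum_iA^i_t\le m$ in every slot, and *exact* if equality always holds.

**Problem 1.** With $X^i_0\sim Q^i$, find the infimum $J^*$ over feasible policies $g$ of

$$J^{(g)}=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t=0}^{N-1}\sum_i c^i(X^i_t,A^i_t).$$

**Problem 2.** With arbitrary initial laws and $\beta\in(0,1)$, find the infimum $J^*_\beta$ over exact policies $g$ of

$$J^{(g)}_\beta=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^t\sum_i c^i(X^i_t,A^i_t).$$

Problem 1 uses Whittle's criterion. For models A and B, Problem 2 is the problem posed in [3].

## 3. Whittle's relaxation and the index policy

Let $X_0,X_1,\dots$ be a passive trajectory with $X_0\sim Q$. A *restart rule* is an integer random variable $T\ge1$ with finite mean such that $T-1$ is a possibly randomized stopping time of this trajectory. The rule restarts the arm in the $T$-th slot of its life. Used repeatedly, it has restart rate and cost rate

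$$\rho=\frac1{\mathbb ET},\qquad \gamma=\frac1{\mathbb ET}\,\mathbb E\Big[\sum_{k=0}^{T-2}c(X_k,0)+c(X_{T-1},1)\Big].$$

Whittle's relaxation of Problem 1 chooses one rule for each arm:

$$J^{\rm rel}=\inf\Big\{\sum_i\gamma^i:\ \sum_i\rho^i\le m\Big\}.$$

Its Lagrangian separates into the single-arm problems of minimizing $\gamma^i+\lambda\rho^i$. These are the problems that define the average-cost Whittle index.

For Problem 2, a *relaxed solution* is a family of independently run single-arm policies such that

$$\sum_i\mathbb P(A^i_t=1)=m\quad\text{for all }t. \tag{1}$$

Let $J^{\rm rel}_\beta$ be the infimum of their discounted costs. The following fact is standard.

**Proposition 1.** $J^{\rm rel}\le J^*$ and $J^{\rm rel}_\beta\le J^*_\beta$.

The Whittle index policy of [3] restarts the $m$ arms with the largest discounted indices. It is known that this policy can perform poorly in other indexable models [13, 14]. The restart property does not prevent this.

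**Proposition 2.** For all $n>m\ge1$ and $\delta>0$, there is a model B arm with the following properties.

1. Its costs lie in $\{0,1\}$, are non-decreasing in the state, and are submodular. Its passive matrix is stochastically monotone and dominates the identity.
2. For $n$ copies of the arm started from $Q$, and all $\beta$ close enough to $1$, the Whittle index policy costs at least $n-\delta$, while some exact policy costs at most $m+\delta$. This holds for both the discounted and the average cost.

See Section 6 for the proofs. The arm in Proposition 2 depends on $n$, so the result does not conflict with limit theorems for a fixed arm.

## 4. The virtual queue policy and its performance

### 4.1 The policy

Fix restart rules with $\sum_i\rho^i\le m$, and let $u^i=\rho^i/m$. The operator simulates the following system in continuous time, with slot $t$ corresponding to $[t,t+1)$.

**Tapes.** Each arm has a *tape*, which is a copy of the real line divided into half-open intervals called *cycles*. Cycle lengths are distributed as the arm's rule $T$. The first $1/m$ of each cycle is *work* and the remainder is *rest*.

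A pointer moves along each tape. If $k$ pointers are in work segments, each of them moves at speed $1/k$. The other pointers move at speed $1$. This is a finite-source processor-sharing queue.

**Initialization.** Let $\mu^i$ be the stationary renewal law of tape $i$. Under it, the origin is uniform in a length-biased cycle, and the other cycles are i.i.d. The origin is in a work segment with probability $u^i$.

Let $\mu=\bigotimes_i\mu^i$, and let $k$ be the number of origins in work segments. The pointers start at the origins, and the tapes have law

$$d\nu=\frac{k!}{Z}\,d\mu,\qquad Z=\int k!\,d\mu .$$

The operator samples only the cycles that contain the origins. These are *dummy* cycles and cause no restart. Under $\nu$, the later cycles are still i.i.d. and independent of the dummy cycles. Their lengths are supplied by the real arms.

> **Algorithm 1 (virtual queue policy).**
> 1. Whenever a pointer enters a new cycle, its arm issues a *request*. Let $a_1\le a_2\le\cdots$ be the times of the requests of all arms.
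> 2. Set $s_1=a_1$ and $s_j=\max\{a_j,\ s_{j-1}+1/m\}$. Restart the arm that issued request $j$ in slot $\lfloor s_j\rfloor$. No other restarts are made.
> 3. Apply that arm's rule to the life that begins in slot $\lfloor s_j\rfloor+1$. Its value $T$, which is revealed in slot $\lfloor s_j\rfloor+T$, is the length of the cycle entered at time $a_j$.

Lemma 1 shows that the simulation never needs a length before it is revealed. After initialization, the scheduler uses no information about an arm except when its rule fires.

### 4.2 Performance

Since $k!=\int_0^\infty x^ke^{-x}dx$, we have

$$Z=\int_0^\infty e^{-x}\prod_j(1-u^j+u^jx)\,dx. \tag{2}$$

Let $Z^{-i}$ be this integral with factor $i$ omitted, and let $\ell^i=1-Z^{-i}/Z$.

**Theorem 1.** For any arms with restart and any rules with $\sum_i\rho^i\le m$, the virtual queue policy $g$ is feasible and

$$J^{(g)}\le\sum_i\gamma^i+\sum_i\ell^i\,(w^i-\gamma^i). \tag{3}$$

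Moreover, $0\le\ell^i\le\frac12$ and $\sum_i(\ell^i)^2\le 2/\pi$. Consequently,

$$J^{\rm rel}\le J^*\le J^{\rm rel}+\sqrt{2/\pi}\;\|w\|_2. \tag{4}$$

**Theorem 2.** Let $n\ge m^2+m$ and $\varepsilon>0$. There is a fully observed two-state arm, with costs in $\{0,1\}$ and $w=1$, such that $n$ copies of it satisfy

$$J^*-J^{\rm rel}\ \ge\ \frac{n-m-m^2}{m+2+\sqrt{\pi(n-m)/2}}-\varepsilon .$$

Hence, for $m=o(\sqrt n)$, the supremum of $J^*-J^{\rm rel}$ over all arms with $w^i\le1$ is $(1+o(1))\sqrt{2n/\pi}$.

See Section 6 for the proofs.

#### Some remarks

1. For a deteriorating machine with a constant replacement fee, $w^i$ is the running cost of a ruined machine, and $w^i-\gamma^i$ is the saving from maintenance. If these savings are nonnegative, (3) shows that the policy keeps at least half of their sum. If they are comparable across machines, it keeps a fraction $1-O(n^{-1/2})$.

2. To obtain an exact policy, set aside $m$ arms and restart them whenever budget is left over. For costs in $[0,1]$ this adds at most $m$ to (4). The asymptotic statement of Theorem 2 therefore also holds for exact policies with such costs.

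3. Theorem 1 fails if the active kernel may have two distinct rows. Suppose that a live arm raises an alarm with probability $m/n$ in each slot, and dies permanently unless it is activated in that slot. Live arms cost $0$ and dead arms cost $1$. Answering every alarm costs nothing and meets the budget on average. Under a feasible policy, an arm dies with probability at least $(m/n)^n$ in every slot in which more than $m$ are alive. The average cost is therefore at least $n-m$.

## 5. The discounted problem

A relaxed solution of Problem 2 need not be stationary, so the queue cannot be started in equilibrium. We use random delays and batches instead.

**Theorem 3.** Suppose that all costs lie in $[0,1]$. From any relaxed solution with cost $\hat J$, one can construct an exact policy $g$ with $J^{(g)}_\beta\le\hat J+9n^{3/4}$. In particular,

$$0\le J^*_\beta-J^{\rm rel}_\beta\le 9n^{3/4}$$

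for all arms with restart, all initial laws, all $m$ and all $\beta$.

**Corollary 1.** Fix $\varepsilon\in(0,1)$. For models A and B with rational data and costs in $[0,1]$, an exact policy with $J^{(g)}_\beta\le J^*_\beta+\varepsilon n$ can be computed in time polynomial in the input size and $1/(1-\beta)$. The number of arms, the budget and the numbers of hidden states are all part of the input.

See Section 6 for the proofs. We do not know whether the exponent $3/4$ is optimal.

The exponent cannot be below $1/2$, even in model B. Take $n=3k$ and $m=2k$. A restart gives a good machine with probability $1/2$, and a passive machine is bad in the next slot. All machines start bad. The cost is $0$ for a good passive machine and $1$ otherwise. In each slot after the first, a relaxed solution can have $k$ zero-cost arms on average, while an exact policy has at most $\min\{k,\mathrm{Bin}(2k,\frac12)\}$. The gap is thus at least of order $\beta\sqrt n$.

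## 6. Proof of Main Results

### 6.1 Proof of Proposition 1

The pairs $(\rho,\gamma)$ achievable by an arm form a convex set. Indeed, choosing between two rules with probabilities proportional to $\theta\rho$ and $(1-\theta)\rho'$ gives the pair $\theta(\rho,\gamma)+(1-\theta)(\rho',\gamma')$. The value $F(x)$ of the relaxation with budget $x>0$ is therefore finite and convex, and hence continuous.

Take a feasible policy, and modify it to restart all arms in slot $N-1$. The first $N$ slots of arm $i$ then split into complete lives. Given that the $j$-th life begins in these slots, its length is a restart rule, because the past and the other arms act as independent randomization.

Mix these rules with weights proportional to the probabilities that the lives begin. For the resulting rule, $N\rho^i$ is the expected number of restarts and $N\gamma^i$ is the expected cost. Hence the original policy has average cost at least $F(m+n/N)-O(1/N)$ over $N$ slots. Let $N\to\infty$.

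For Problem 2, take an exact policy, and let arm $i$ alone restart with probability $\mathbb P(A^i_t=1\mid X^i_t)$. By induction on $t$, this preserves the law of $(X^i_t,A^i_t)$. It therefore preserves the cost and satisfies (1). ∎

### 6.2 Proof of Theorem 1

For the analysis, draw in advance an independent passive trajectory and rule value for every cycle after the dummy ones. These determine the motion of the pointers.

**Lemma 1.** Algorithm 1 is causal and feasible. If a restart in slot $\sigma$ begins a life with rule value $T$, then the next restart of that arm occurs no earlier than slot $\sigma+T$.

*Proof.* Let $d_j$ be the time at which the work segment of request $j$ is completed. All these segments have length $1/m$, and working pointers move at equal speeds. Thus, for $l\le j$, the segments of requests $l,\dots,j$ are all traversed during $[a_l,d_j]$. The total work rate is at most one, so $d_j\ge a_l+(j-l+1)/m$. Since $s_j=\max_{l\le j}\{a_l+(j-l)/m\}$, we get $d_j\ge s_j+1/m$. The cycle entered at $a_j$ therefore ends at time

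$$d_j+T-1/m\ \ge\ s_j+T. \tag{5}$$

This proves the last claim. In particular, no arm is selected twice in a slot. The $s_j$ are at least $1/m$ apart, so each slot has at most $m$ restarts.

The actions in slot $t$ depend only on the requests issued before time $t+1$. By (5), a non-dummy cycle that ends before $t+1$ has $\lfloor s_j\rfloor+T\le t$, so its length is known in slot $t$. The operator can therefore compute the motion on $[0,t+1)$ by treating all unrevealed lengths as infinite. ∎

The next lemma is the classical insensitivity property. We include a proof because our cycle lengths are lattice valued and may be deterministic. Ergodicity is not needed.

**Lemma 2.** Let $\tau^i(t)$ be the distance travelled by pointer $i$ up to time $t$. Then $\mathbb E\,\tau^i(t)=(1-\ell^i)t$.

*Proof.* For tapes $\omega$ and $x\in\mathbb R^n$, let $\theta_x\omega$ be the tapes with their origins moved to $x$. These shifts preserve $\mu$. Let $b^i$ indicate that origin $i$ is in a work segment, let $v^i$ be the speed of pointer $i$ when all pointers are at the origins, and let $\Phi=k!$. Then

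$$\Phi\,v^i=(k-b^i)!, \tag{6}$$

and the right side does not depend on tape $i$.

Fix $\omega$, and let $\psi_t(x)$ be the position at time $t$ of pointers started at $x$. The velocity is constant on the cells of a locally finite grid of boxes, and its coordinates lie in $[1/n,1]$. The motion can be run forwards and backwards uniquely, so $\psi_t$ is a bijection of $\mathbb R^n$.

Outside a countable union of hyperplanes, an orbit crosses one face at a time and $\psi_t$ is locally affine. Crossing a face orthogonal to the unit vector $e_i$, from velocity $v$ to velocity $\tilde v$, multiplies the derivative of $\psi_t$ by $I+(\tilde v-v)e_i^{\top}/v^i$. This matrix has determinant $\tilde v^i/v^i$. By (6), that is the value of $\Phi$ before the crossing divided by its value after. The product over crossings telescopes, so $\psi_t$ preserves the measure $\Phi(\theta_x\omega)\,dx$.

Let $\Psi_t\omega=\theta_{\psi_t(0)}\omega$, so that $\Psi_t\theta_x\omega=\theta_{\psi_t(x)}\omega$. For bounded measurable $f$ and $D=[0,L]^n$,

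$$
\begin{aligned}
L^n\int \Phi\cdot(f\circ\Psi_t)\,d\mu
&=\int\!\!\int_D\Phi(\theta_x\omega)\,f(\theta_{\psi_t(x)}\omega)\,dx\,d\mu\\
&=\int\!\!\int_{\psi_t(D)}(\Phi f)(\theta_y\omega)\,dy\,d\mu .
\end{aligned}
$$

We have $[t,L]^n\subseteq\psi_t(D)\subseteq[0,L+t]^n$. Dividing by $L^n$ and letting $L\to\infty$ shows that $\Psi_t$ preserves $\nu$. By (6), the expected speed of pointer $i$ at every time is $\int v^i\,d\nu=Z^{-i}/Z$. ∎

**Lemma 3.** The upper long-run average expected cost of arm $i$ is at most $(1-\ell^i)\gamma^i+\ell^iw^i$.

*Proof.* Let $\bar c=\int c(y,1)Q(dy)$, and define $\tilde c(x,0)=\kappa(x)$ and $\tilde c(x,1)=\bar c$. Then

$$c(X_t,A_t)-\tilde c(X_t,A_t)=c(X_t,1)-\mathbb E[c(X_{t+1},1)\mid X_t,A_t].$$

The expectations telescope, so we may replace $c$ by $\tilde c$.

Let $\sigma_j$ be the slot of the arm's $j$-th restart, and let $T_j$ be the rule value of the life that follows. Let $C_j$ be the $\tilde c$-cost of slots $\sigma_j,\dots,\sigma_j+T_j-1$. By Lemma 1, these blocks are disjoint and only the first slot of each is active. Hence the pairs $(T_j,C_j)$ are i.i.d. copies of $\big(T,\ \bar c+\sum_{k=0}^{T-2}\kappa(X_k)\big)$. Optional stopping, with bounded increments and $\mathbb ET<\infty$, gives $\mathbb EC_j=\gamma\,\mathbb ET_j$.

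Let $K$ be the number of non-dummy cycles that the pointer completes by time $N$, and let $S=\sum_{j\le K}T_j$. Then $K\le S\le N$. By (5), the first $K$ blocks lie in $\{0,\dots,N-1\}$. At most one other slot in this range is active, and each passive slot costs at most $w$. The cost of the first $N$ slots is therefore at most

$$\gamma S+w(N-S)+\bar c+\sum_{j\le K}(C_j-\gamma T_j).$$

The last sum is $o(N)$ almost surely, by the strong law. Also, $\tau(N)-S$ lies between $0$ and the dummy cycle's length plus $\max_{j\le N+1}T_j$, which is $o(N)$ almost surely. Both error terms are bounded in absolute value by a constant times $N$, so their expectations are $o(N)$. Lemma 2 now gives the claim. ∎

**Lemma 4.** If $u^i>0$ and $\sum_iu^i\le1$, then $0\le\ell^i\le\frac12$ and $\|\ell\|_2\le\alpha$, where $\alpha=\sqrt{2/\pi}$.

*Proof.* We have $\ell^i\ge0$ because $(k-b^i)!\le k!$.

*Step 1: the bound $\frac12$.* Let $\xi>0$ have density proportional to $e^{-x}\prod_{j\ne i}(1-u^j+u^jx)$. Integration by parts gives

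$$\mathbb E\xi=1+\sum_{j\ne i}\mathbb E\,\frac{u^j\xi}{1-u^j+u^j\xi}.$$

In particular, $\mathbb E\xi\ge1$. Jensen's inequality then gives $\mathbb E\xi\le1+(1-u^i)\mathbb E\xi$, that is, $u^i\,\mathbb E\xi\le1$. Hence $Z/Z^{-i}=1-u^i+u^i\,\mathbb E\xi\le2$.

*Step 2: reduction to one integral.* For $y>-1$, define

$$V(y)=y-\sum_j\log(1+u^jy),\qquad f^i(y)=\frac{u^iy}{1+u^iy},\qquad h(y)=\|f(y)\|_2 .$$

Substituting $x=1+y$ in (2) shows that $\ell^i=\mathbb Ef^i(Y)$, where $Y$ has density proportional to $e^{-V}$ on $(-1,\infty)$. Since $f^i(y)$ has the sign of $y$, we have $0\le\ell^i\le\mathbb E[f^i(Y)\mid Y>0]$. Thus $\|\ell\|_2\le\mathbb E[h(Y)\mid Y>0]$, and it suffices to prove

$$\int_0^\infty(h-\alpha)\,e^{-V}dy\le0. \tag{7}$$

For $y>0$, the condition $\sum_ju^j\le1$ gives

$$V'(y)\ge\sum_j\frac{(u^j)^2y}{1+u^jy}\ge yV''(y)>0 .$$

Let $z(y)=\sqrt{yV'(y)}$. Since $h^2=y^2V''$,

$$h\le z,\qquad y\,z'(y)=\frac{z^2+h^2}{2z}. \tag{8}$$

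*Step 3: a test function.* We use the solution of Stein's equation for the half-normal law. For $z>0$, let

$$B(z)=\alpha\int_0^\infty e^{-r^2/2}\int_0^re^{-sz}\,ds\,dr .$$

Then $0\le B\le\alpha$ and

$$0\ge B'\ge-\frac\alpha2\int_0^\infty r^2e^{-r^2/2}dr=-\frac12 .$$

Also $zB(z)=1-\alpha\Lambda(z)$, where $\Lambda(z)=\int_0^\infty e^{-r^2/2-rz}dr$ satisfies $\Lambda'=z\Lambda-1$. Differentiating gives

$$(z^2-1)B(z)-zB'(z)=z-\alpha. \tag{9}$$

Put $G(y)=yB(z(y))$. By (8) and (9),

$$
\begin{aligned}
V'G-G'&=(z^2-1)B(z)-B'(z)\frac{z^2+h^2}{2z}\\
&=z-\alpha+B'(z)\frac{z^2-h^2}{2z}\\
&\ge z-\alpha-\tfrac12(z-h)\ \ge\ h-\alpha .
\end{aligned}
$$

Finally, $(V'G-G')e^{-V}=-(Ge^{-V})'$, and $Ge^{-V}$ vanishes at $0$ and at infinity. Integrating proves (7). ∎

Lemmas 1, 3 and 4 give feasibility, (3) and the bounds on $\ell$. Since $\gamma^i\ge0$, the Cauchy–Schwarz inequality gives $J^{(g)}\le\sum_i\gamma^i+\alpha\|w\|_2$. Taking the infimum over rules and using Proposition 1 proves (4). ∎

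### 6.3 Proof of Theorem 2

Let $L=n-m$ and $\zeta=m/L$, and let $p>0$ be small. A machine is either working or broken, and it costs $1$ exactly when it is broken. Under the passive action, a working machine breaks with probability $\zeta p$ and a broken one stays broken. A restart gives a working machine with probability $p$. Then $w=1$.

The rule that restarts whenever the machine is broken has $\mathbb ET=1+1/\zeta=n/m$ and costs $1$ per life. So $\rho=\gamma=m/n$, and $J^{\rm rel}\le m$.

Consider the birth–death chain on $\{0,\dots,n\}$ with birth rates $\zeta(n-k)$ and death rates $\min\{k,m\}$. Let $(\eta_k)$ be its stationary law, with mean $\bar\eta$. Define $f$ by $f(0)=0$ and

$$f(k+1)-f(k)=\frac{\sum_{j\le k}\eta_j(\bar\eta-j)}{\eta_k\,\zeta(n-k)}\ \ge 0,\qquad 0\le k<n .$$

By detailed balance, the generator of the chain maps $f$ to the function $k\mapsto\bar\eta-k$.

Let $K_t$ be the number of broken machines under a feasible policy, and take $p$ so small that $1-p\ge\zeta p$. Given the past and $K_t=k$, the variable $K_{t+1}$ stochastically dominates

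$$k+\mathrm{Bin}(n-k,\zeta p)-\mathrm{Bin}(\min\{k,m\},p),$$

where the binomials are independent. As $f$ is non-decreasing,

$$\mathbb Ef(K_{t+1})-\mathbb Ef(K_t)\ge p(\bar\eta-\mathbb EK_t)-O(p^2),$$

with a constant that depends only on $n$ and $m$. Averaging over $t$ gives $J^*\ge\bar\eta-O(p)$.

It remains to estimate $\bar\eta$. We have $\eta_k\le\eta_m$ for $k<m$, and $\eta_{m+j}=\eta_mq_j$ with $q_j=\prod_{r=0}^{j-1}(1-r/L)$. The identity $jq_j=L(q_j-q_{j+1})$ gives $\sum_jjq_j=L$. The bound $q_j\le e^{-j(j-1)/(2L)}$ gives $\sum_jq_j\le2+\sqrt{\pi L/2}$. Therefore

$$\bar\eta-m\ge\eta_m(L-m^2),\qquad 1\le\eta_m\big(m+2+\sqrt{\pi L/2}\big).$$

Choosing $p$ small proves the lower bound. Theorem 1 supplies the matching upper bound. ∎

### 6.4 Proof of Theorem 3

Let $\delta=n^{-1/4}$. Following the idea of [10], the operator maintains a *virtual* copy $(\hat X^i_t,\hat A^i_t)$ of each arm, which runs the relaxed solution.

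A virtual life is *matched* while its states are read from the real arm, possibly with a time lag. Otherwise its states are simulated. The initial life starts matched. The next virtual state has the same conditional law in either case. Hence the virtual arms have their prescribed laws, and are independent of each other and of the auxiliary randomization used below.

We use one elementary estimate. Suppose that a request competes with $S$ others for $M\ge1$ places, which are allotted uniformly at random. Suppose that $S$ is a sum of independent Bernoulli variables with $\mathbb ES\le M$. Then the request is rejected with probability

$$\mathbb E\frac{(S+1-M)^+}{S+1}\le\frac{1+\mathbb E(S-\mathbb ES)^+}{M}\le\frac{1+\sqrt M/2}{M}\le\frac{3}{2\sqrt M}. \tag{10}$$

**Case 1: $m\le\sqrt n$.** Set aside $m$ arms to absorb unused budget. Let

$$W=\lceil\sqrt n/m\rceil,\qquad M=mW\in[\sqrt n,2\sqrt n],\qquad R=\lceil\delta/(1-\beta)\rceil .$$

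*Construction.* For each remaining arm, draw an independent $U$ uniformly from $\{0,\dots,R-1\}$. Let $K$ be the least $k\ge1$ with $U+2Wk>R$. Let $t_1<t_2<\cdots$ be the arm's virtual restart times, with $t_k=\infty$ if there are fewer than $k$. For each $k<K$ with $t_k<\infty$, the arm issues a request in real slot

$$r_k=t_k+U+2W(k-1).$$

It issues no other requests.

Divide real time into blocks of $W$ slots. An arm issues at most one request per block. Accept all requests of a block if there are at most $M$, and otherwise accept $M$ of them at random. Serve the accepted requests in the next block. The virtual life after $t_k$ is matched if request $k$ is accepted, and simulated otherwise.

An accepted request is served before slot $r_k+2W$. The life that follows is thus matched with a lag of at most $U+2Wk-1\le R-1$, and it is observed in full before slot $r_{k+1}$. The initial life has lag zero and is observed in full by slot $r_1$. So the policy is causal and never interrupts a matched life.

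*Load.* For $k<K$ we have $0\le r_k-t_k<R$, and each value of this difference corresponds to one value of $U$. By (1), the expected number of requests in slot $s$ is at most

$$\frac1R\sum_{j=0}^{R-1}\sum_i\sum_k\mathbb P(t^i_k=s-j)\le m .$$

So (10) applies to each block. Given an arm's virtual trajectory and its $U$, each of its requests is rejected with probability at most $\frac32\delta$.

*Losses.* Work with the rewards $1-c\in[0,1]$. The reward of every passive slot of a matched life is earned in a distinct real slot, at most $R-1$ slots later. Since $1-\beta^{R-1}\le\delta$, the lags lose at most $\delta n$.

The arms set aside lose at most $m$, and the active virtual slots lose at most $m$. The lives that follow rejected requests lose at most $\frac32\delta n$.

Finally, $K$ is independent of the virtual trajectory and $\mathbb P(K=k)\le2W/R$. The virtual slots after $t_K$ therefore lose at most

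$$\sum_i\mathbb E\,\beta^{t^i_{K^i}}\le\frac{2W}R\sum_i\sum_k\mathbb E\,\beta^{t^i_k}\le\frac{2Wm}{R(1-\beta)}\le\frac{2M}\delta\le4n^{3/4}.$$

The total loss is at most $6.5\,n^{3/4}+2\sqrt n\le9n^{3/4}$.

**Case 2: $m>\sqrt n$ and $n-m\ge n^{3/4}$.** No lags are used. Set aside each arm independently with probability $\delta$. Every other arm issues a request in slot $t$ when $\hat A^i_t=1$.

If there are more than $m$ requests, accept $m$ of them at random. Otherwise accept all of them, and fill the budget with arms that were set aside. If this is not enough, we say there is a *shortage*. In that event, complete the selection from the $m$ arms restarted in the previous slot, or arbitrarily if $t=0$.

A life that follows an accepted request starts matched. If an arm is restarted without a request, the rest of its current virtual life is simulated.

An arm that is not set aside and stays passive in the first slot of a matched life cannot be used as filler later in that life. Hence $(X^i_t,A^i_t)=(\hat X^i_t,\hat A^i_t)$ unless one of the following occurs:

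1. arm $i$ is set aside;
2. the request that began its current virtual life was rejected;
3. it has a request in slot $t$, and this request is rejected;
4. there was a shortage in the first slot of its current virtual life.

Event 1 has probability $\delta$. Now condition on its complement and on the virtual trajectory of arm $i$. By (10) with $M=m$, events 2 and 3 each have probability at most $\frac32\delta$.

For event 4, let $S$ count the other arms that are not set aside and are virtually passive in the relevant slot. A shortage requires $S\ge n-m$. By (1), $\operatorname{Var}S\le\mathbb ES\le(1-\delta)(n-m)$. Chebyshev's inequality bounds the probability by $1/(\delta^2(n-m))\le\delta$.

The expected loss in each slot is therefore at most $5\delta n=5n^{3/4}$.

**Case 3: $n-m<n^{3/4}$.** Compare with restarting every arm in every slot. Under (1), the expected number of arms that are passive in slot $t-1$ or slot $t$ is at most $2(n-m)$. The expected cost of slot $t$ therefore differs from that of the comparison by at most $2(n-m)$. This applies both to the relaxed solution and to any exact policy, so their costs differ by at most $4n^{3/4}$. ∎

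### 6.5 Proof of Corollary 1

Let $N=\lceil\log(2/\varepsilon)/(1-\beta)\rceil$. The slots from $N$ onwards contribute at most $\varepsilon n/2$. Before slot $N$, an arm with $d$ hidden states has at most $(d+1)N$ information states. Each is specified by an age and a starting belief, which is either the initial belief or a belief just after a restart.

If $n<(18/\varepsilon)^4$, the joint information state space has polynomial size, and backward induction solves the $N$-slot problem.

Otherwise, solve the $N$-slot relaxation. This is a linear program of polynomial size in the state–action probabilities of the individual arms. Extend its solution by restarting each arm with probability $m/n$ in every later slot. The result is a relaxed solution of cost at most $J^{\rm rel}_\beta+\varepsilon n/2$. The construction of Theorem 3 adds at most $9n^{3/4}\le\varepsilon n/2$. ∎

### 6.6 Proof of Proposition 2

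The hidden states are $0,1,\dots,n+1$. State $n+1$ is *ruined* and is absorbing under the passive action. State $0$ moves to state $1$ with probability $q>0$ and otherwise stays put. Each state $1\le j\le n$ moves to $j+1$. Let

$$Q_0=p,\qquad Q_1=\varepsilon,\qquad Q_{n+1}=1-p-\varepsilon,$$

and let $c(x,0)=\mathbb I\{x=n+1\}$ and $c(x,1)=1$. Part 1 is immediate. Call a machine *durable* if it was installed in state $0$.

*The index.* Let $\varphi$ be the current probability of ruin. Under penalty $\lambda$, restarting and then acting optimally has a value $\Omega_\lambda$ that does not depend on the state. This value is continuous and strictly increasing in $\lambda$, with range $\mathbb R$.

Waiting $\tau$ slots first has value

$$\Omega_\lambda+(1-\beta)\sum_{t<\tau}\beta^t(\varphi_t-\Omega_\lambda),$$

where $\varphi_0=\varphi$ and $(\varphi_t)$ is deterministic and non-decreasing. So waiting is strictly better exactly when $\varphi<\Omega_\lambda$. For every $\beta$, the index is therefore strictly increasing in $\varphi$, and the index policy restarts $m$ machines with the largest $\varphi$.

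*Cost of the index policy.* A durable machine has $\varphi>0$ from age $n+1$ onwards. A machine installed in state $1$ has $\varphi=0$ during its first $n$ slots.

Call a window of $n$ slots *bad* if all its restarts produce state $1$. Disjoint windows are bad independently, each with probability $\varepsilon^{mn}$. Suppose that a machine with $\varphi>0$ survives a bad window. Then all machines removed in the window have $\varphi>0$, so they were present at its start. At least $n$ machines are removed, but only $n-1$ others were present. This is a contradiction.

A durable machine therefore reaches age $n+1+jn$ with probability at most $(1-\varepsilon^{mn})^j$. At most $n$ machines are installed at any one time. So, in every slot, the expected number of machines that are not ruined is at most

$$n^2\varepsilon+np\,(n+1+n\varepsilon^{-mn}).$$

Choose $\varepsilon$, and then $p$, to make this at most $\delta$. The expected cost of every slot is then at least $n-\delta$, whatever the value of $q$.

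*A good policy.* Call one of the first $n-m$ arms *needy* unless it holds a durable machine of age less than $q^{-1/2}$. In each slot, restart one needy arm if there is one, and fill the budget from the last $m$ arms.

Durable machines are installed on the first $n-m$ arms at a long-run rate of at most $n\sqrt q$. Every slot with a needy arm installs one with probability $p$. The expected long-run fraction of such slots is therefore at most $n\sqrt q/p$. In the other slots, each of these arms is passive and is ruined with probability at most $\sqrt q$.

The average cost is thus at most $m+n^2\sqrt q/p+n\sqrt q$, which is below $m+\delta/2$ for small $q$. Since the upper limit of Abel means is at most that of Cesàro means, the discounted cost is at most $m+\delta$ for $\beta$ close to $1$. ∎

## 7. Conclusion

We studied restless bandits with restarts and arbitrary state spaces, including partially observed ones. For the average cost, passing from Whittle's relaxation to a hard budget costs at most $\sqrt{2/\pi}\,\|w\|_2$, and this constant is sharp. The bound is achieved by letting the single-arm solutions request restarts and timing these requests with an insensitive queue. Ranking the arms by their indices does not achieve it. For the discounted cost, we obtained a uniform sublinear gap and an additive approximation scheme for models A and B.

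Two questions remain open. One is the optimal exponent in Theorem 3, which lies between $1/2$ and $3/4$. The other is the sharp average-cost gap for exact policies when $m$ is not small compared with $\sqrt n$.
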